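# MAXIMUM-MARGIN NETWORKS SKETCH MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that composes elements of a finite group is usually explained as multiplying representation matrices and reading off a character. For modular addition, Anonymous (2027) computed the maximum margin of interference-free product networks under weight decay, and conjectured that interference never helps. We show that on large non-abelian groups the optimum depends on interference.

Our main result reduces the maximum margin to a problem with no group in it: the cheapest noisy sketch of $D\times D$ matrix multiplication, where $D$ is the least dimension of a non-trivial representation. The reduction bounds the margin from below for every simple group of Lie type. For symplectic groups it is exact up to $D^{o(1)}$, over all product networks, in a range that includes weight decay with two operands.

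In that range we find the exact margin exponent for every odd number of operands. For an even number, every maximum-margin network contains a fast approximate matrix multiplication algorithm. With two operands and weight decay, on every simple group of Lie type, interference-free networks lose a factor $\sqrt D$, and all but a $D^{-1/2}$ share of the optimal logit energy is interference. Symmetric groups also have a polynomial gap.

## 1 INTRODUCTION

Anonymous (2027) explain why weight decay favours few frequencies in modular addition: each frequency has a concave price, and only $\Theta(\log p)$ of them are worth buying. Their exact optimum is for interference-free networks. On $\mathbb Z_p$ they prove that this restriction loses at most a constant factor, and they leave other groups open. For non-abelian groups, Morwani et al. (2024) characterize maximum-margin quadratic networks under conditions on the characters, but only for the norm matched to the degree of the network.

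Mechanistic accounts of the non-abelian task use irreducible representations, or irreps (Chughtai et al., 2023), cosets (Stander et al., 2024), or rank-one matrix coefficients (Wu et al., 2025). He et al. (2026) and Marchetti et al. (2026) derive neurons tuned to single irreps from training dynamics. These accounts suggest that weight decay should keep a few irreps and compute each of them cleanly.

However, an irrep is not the smallest unit that a network can buy. Multiplying two $D\times D$ matrices by the schoolbook rule takes $D^3$ scalar products. A sample of about $D$ of them already separates the correct answer from the noise that sampling creates. A concave price favours the sample, and it favours computing that sample with fewer multiplications.

We prove:

- A reduction of the maximum margin to a sketching problem, with a converse that assumes nothing about the weights (Theorem 8).
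- An exact exponent for an odd number of operands, and the emergence of fast matrix multiplication for an even number (Corollary 9).
- A polynomial gap to the interference-free optimum, and superposition at unlimited width (Theorems 7, 10 and 11).

## 2 PRELIMINARIES

**Group composition.** Let $G$ be a finite group, $n\ge2$ and $\nu=n+1$. The input $(a_1,\dots,a_n)$ has label $a_1\cdots a_n$. We encode a candidate $c$ as $a_\nu=c^{-1}$, so it is correct exactly when the *offset* $a_1\cdots a_\nu$ is the identity $e$. A product network has logit table

$$f(a_1,\dots,a_\nu)=\sum_i\prod_{t=1}^{\nu}u_{it}(a_t),\qquad u_{it}:G\to\mathbb R .$$

We call $t$ a *slot* and read it modulo $\nu$. The margin $h(\theta)$ is the least gap between a correct logit and an incorrect logit of the same input. The norm $\|\theta\|_{2,b}$ is the $\ell_b$ norm of the Euclidean norms of the neurons. We fix $2\le b\le\nu$, with $b=2$ being weight decay, and put $r=b/\nu$ and $s=1/r$. The maximum of $h(\theta)/\|\theta\|_{2,b}^\nu$ over networks of all widths is $\gamma^*$.

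**Cost.** From now on, norms of functions use the uniform probability measure, and norms of matrices and tensors are Frobenius norms. Neuron $i$ has *size* $\sigma_i=\prod_t\|u_{it}\|_2$, and $\operatorname{cost}(\theta)=\sum_i\sigma_i^r$. We use the same two words for any decomposition of a tensor into rank-one terms. Balancing the slots by AM–GM gives

$$\gamma^*=B_G\big(\min\{\operatorname{cost}(\theta):h(\theta)\ge1\}\big)^{-s},\qquad B_G=(\nu|G|)^{-\nu/2}. \tag{1}$$

Since the cost is concave in the sizes, $|G|^\nu$ neurons suffice and the minimum is attained. When the sizes are in decreasing order, $\sigma_{N+1}^r\le\operatorname{cost}/N$, so

$$\sum_{i>N}\sigma_i\le \operatorname{cost}^{s}N^{1-s}. \tag{2}$$

Subtracting its mean from $u_{i\nu}$ preserves the margin and does not raise the cost. We always take the output weights to be centred in this way.

**Fourier transform.** Write $\langle\cdot,\cdot\rangle$ for the entrywise bilinear pairing. Over the unitary irreps $\rho$, of dimensions $d_\rho$, expand

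$$u_{it}(a)=\sum_\rho\sqrt{d_\rho}\,\langle U_{it}^\rho,\rho(a)\rangle,\qquad \sum_\rho\|U^\rho_{it}\|^2=\|u_{it}\|_2^2 .$$

The *block* of $\rho$ is $T_\rho=\sum_i\bigotimes_tU_{it}^\rho$. It defines an orthogonal projection $f_\rho=d_\rho^{\nu/2}\langle T_\rho,\bigotimes_t\rho(a_t)\rangle$ of $f$, with $\|f_\rho\|_2=\|T_\rho\|$. Hölder's inequality and $b\ge2$ give

$$\sum_\rho\prod_t\|U_{it}^\rho\|^r\le\sigma_i^r, \tag{3}$$

so the costs of the blocks sum to at most the cost of the network.

The tensor that multiplies $n$ matrices of size $d\times d$ is

$$\Delta_d=\sum_{x\in[d]^\nu}e_{x_1x_2}\otimes e_{x_2x_3}\otimes\cdots\otimes e_{x_\nu x_1}.$$

It satisfies $\langle\bigotimes_tU_t,\Delta_d\rangle=\operatorname{tr}(U_1\cdots U_\nu)$, whose modulus is at most $\prod_t\|U_t\|$.

**The groups.** Let $D$ be the least dimension of a non-trivial irrep. We use three published facts.

- **(F1)** For finite simple groups of Lie type, $\log|G|=O(\log^2D)$ (Landazuri & Seitz, 1974).
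- **(F2)** For these groups there is an absolute $\kappa_0<1$ with $|\operatorname{tr}\rho(g)|\le\kappa_0d_\rho$ for every non-trivial irrep and every $g\ne e$ (Gluck, 1993; 1995).
- **(F3)** Fix an odd prime $p$. For large $k$, the group $\mathrm{PSp}_{2k}(p)$ has two irreps of dimension $D=(p^k\pm1)/2$, the *Weil irreps*. Every other non-trivial irrep has dimension $\Omega(D^2)$ (Tiep & Zalesskii, 1996).

"Symplectic" always refers to the family in (F3). Asymptotics are as $|G|\to\infty$. Constants may depend on $n$, $b$ and $p$, and $\delta$ denotes a positive constant that may change between statements.

## 3 THEORETICAL APPROACH

### 3.1 AVERAGED MARGINS AND FOURIER BLOCKS

Let $\tau$ be the mean of the correct logit. Because the logits are centred, this is the average margin against a uniform candidate.

**Lemma 1** (average margin). *We have $\tau=\sum_{\rho\ne1}\tau_\rho$, where $\tau_\rho=d_\rho^{-(n-1)/2}\langle T_\rho,\Delta_{d_\rho}\rangle$. Neuron $i$ contributes at most $d^{-(n-1)/2}\sigma_i$ in modulus through the irreps of dimension at least $d$. If $h(\theta)\ge1$, then $\tau\ge1/2$ and $\|f\|_1\le2\tau$.*

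*Proof.* Schur orthogonality gives $\mathbb E[u_{it}(a)\overline{\rho(a)}]=U^\rho_{it}/\sqrt{d_\rho}$. Also $u_{i\nu}(y^{-1})=\sum_\rho\sqrt{d_\rho}\operatorname{tr}(\overline{\rho(y)}U^\rho_{i\nu})$. Substituting $y=a_1\cdots a_n$ and averaging gives the formula. The second claim follows from equation 3 with $r=1$.

If $h\ge1$, the correct logit of each input is its largest logit and is at least $1-1/|G|$. A mean-zero function has $L^1$ norm at most twice its maximum. □

The bound on one neuron is the mixing inequality of Gowers (2008).

**Definition 2** (interference-free network). A network is *interference-free* if each $f_\rho$ depends only on the offset. The maximum normalized margin in this class is $\gamma^*_{\rm IF}$.

As in Anonymous (2027), interference between different features is unrestricted. The class contains every network whose logits are a combination of characters of the offset.

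**Lemma 3** (price of a clean feature). *An interference-free network has cost at least $\sum_\rho d_\rho^{\,n-\nu r/2}|\tau_\rho|^r$. (Proof: Appendix A.1.)*

### 3.2 THE SKETCHING PROBLEM

A block $T$ of dimension $d$ adds $d^{-(n-1)/2}\langle T,\Delta_d\rangle$ to the average margin. It also adds fluctuations of root mean square $\|T\|$ to the logits. We ask only that the first be as large as the second. Call a real tensor $T$ a *sketch* if

$$\langle T,\Delta_d\rangle=d^{\,n-1},\qquad\|T\|^2\le d^{\,n-1}, \tag{4}$$

and let $P_r(d)$ be the least cost of a decomposition of a sketch.

Keeping any $d^{n-1}$ of the $d^{n+1}$ terms of $\Delta_d$ gives the *schoolbook sketch*, so $P_r(d)\le d^{n-1}$. Sampling products is standard in approximate matrix multiplication (Drineas et al., 2006). Alman & Zhang (2023) compare a related signal-to-noise ratio with tensor rank.

**Lemma 4** (low-rank weights cannot beat sampling). *For odd $n$, every real or complex decomposition of $T\neq0$ has cost at least $|\langle T,\Delta_d\rangle|^{2-r}\|T\|^{2r-2}$. For even $n$, the bound holds after division by $R$ if all the matrices in some fixed slot have rank at most $R$. (Proof: Appendix A.1.)*

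For even $n$ the rank condition is necessary, by the following tool.

**Lemma 5** (cheap exact multiplication). *For even $n$ and $r<1$, the tensor $\Delta_d$ has a real decomposition of cost $O(d^{\nu-\delta})$. (Proof: Appendix A.2.)*

A bound on tensor rank, such as the exponent $9/4$ of OpenAI (2026), does not by itself bound the cost, because fast algorithms can have large terms (Dai & Lim, 2022). Under weight decay, every seven-product algorithm for $2\times2$ matrices costs at least 10, against 8 for the schoolbook rule (Dumas et al., 2024, Prop. 17).

**Proposition 6** (value of the sketching problem). *For odd $n$, $P_r(d)=d^{n-1}$. For even $n$ and $r<1$, $P_r(d)=O(d^{n-1-\delta})$. For $n=2$, also $P_r(d)=\Omega(d^{(2+r)/3})$. (Proof: Appendix A.3.)*

## 4 GROUP COMPOSITION

**The interference-free value.** We first determine what clean features achieve.

**Theorem 7.** *For finite simple groups of Lie type,*
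$$\gamma^*_{\rm IF}=B_G\,D^{-(n-1)/2-n(s-1)+o(1)}.$$
*(Proof: Appendix B.1.)*

**The unrestricted value.** The next theorem is our main result.

**Theorem 8** (margin maximization is sketching). *For finite simple groups of Lie type,*
$$\gamma^*\ge B_G\,D^{(n-1)/2-o(1)}\,P_r(D)^{-s}.$$
*For symplectic groups and $s\le3/2$,*
$$\gamma^*=B_G\,D^{(n-1)/2+o(1)}\,P_r(D)^{-s}.$$

With two operands the condition $s\le3/2$ holds for every $b$, including weight decay. For all $n$ and $b$, the first bound gives $\gamma^*/\gamma^*_{\rm IF}\ge D^{s-1-o(1)}$.

*Informal Proof (Appendices B.2–B.4).* A sketch, applied to representation matrices in random coordinates, estimates the character of the offset. The average of polylogarithmically many copies is accurate on every input.

Conversely, a cheap network cannot obtain its average margin from irreps of dimension $\Omega(D^2)$, so it uses a Weil irrep. A positive margin controls only the $L^1$ norm of the logits. However, all fixed moments of a Weil matrix coefficient are comparable. This turns $L^1$ control of the whole table into $L^2$ control of the block, which is then a sketch. □

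Passing from moment bounds to bounds on a projection is the usual level-one argument, used for compact groups by Ellis et al. (2024). New here is its use to extract an algorithm from the margin constraints.

**Corollary 9** (parity law). *Let $G$ be symplectic and $1<s\le3/2$. Put $\gamma_0=B_GD^{-(n-1)(s-1/2)}$.*

*If $n$ is odd, then $\gamma^*=\gamma_0D^{o(1)}$.*

*If $n$ is even, then $\gamma^*\ge\gamma_0D^{\delta}$ for large $G$, and every maximum-margin network satisfies:*

1. *The two Weil irreps carry a share $1-O(D^{-\delta})$ of $\tau$.*
2. *A scalar multiple $T$ of one Weil block has $\langle T,\Delta_D\rangle=D^{n-1}$ and $\|T\|^2\le D^{n-1+o(1)}$. The neurons decompose it at cost at most $P_r(D)D^{o(1)}\le D^{n-1-\delta}$.*
3. *In every slot, some neuron's coefficient at that irrep has rank at least $D^\delta$.*

*A network whose coefficients in some fixed slot all have rank at most $R$ has normalized margin at most $R^s\gamma_0D^{o(1)}$. (Proof: Appendix B.4.)*

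Thus, for even $n$, a classification objective produces a nearly optimal algorithm for approximate matrix multiplication. That algorithm is polynomially cheaper than sampling schoolbook products in any basis. Table 1 shows the standard case. Its middle row is attained by the schoolbook sketch.

Table 1: Maximum normalized margin divided by $B_G$, for symplectic groups, two operands and weight decay.

| networks | margin |
|---|---|
| interference-free | $D^{-3/2+o(1)}$ |
| Fourier coefficients of rank at most 2 | $D^{-1+o(1)}$ |
| all | $D^{1/2+o(1)}P_{2/3}(D)^{-3/2}$, between $D^{-1+\delta}$ and $D^{-5/6+o(1)}$ |

**How many neurons.** Let $\eta$ be the orthogonal projection of $f$ onto functions of the offset. Anonymous (2027) measure a median clean energy share of 0.97 in networks trained on $\mathbb Z_p$. At the optimum for groups of Lie type, this share tends to zero.

**Theorem 10** (superposition). *Let $n=2$, $2\le b<3$, and let $G$ be a sufficiently large simple group of Lie type. In every maximum-margin network, the $D$ largest neurons carry a share $1-O(D^{-\delta})$ of $\tau$, and*
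$$\|\eta\|_2^2\le D^{-1/2}\|f\|_2^2 .$$
*(Proof: Appendix B.5.)*

Every non-trivial irrep has at least $D^2$ linearly independent entries, so the neurons that carry the margin are too few to span even one irrep. The logits have cosine similarity at most $D^{-1/4}$ with every combination of characters of the offset. In Elhage et al. (2022) and Hänni et al. (2024), superposition answers a limit on width. Here the width is free, and the regularizer imposes the limit.

**Symmetric groups.** A small cycle barely changes the standard character of $S_k$, so (F2) fails. A polynomial gap remains.

**Theorem 11.** *Let $n=2$, $2\le b<3$ and $G=S_k$. For large $k$,*
$$\gamma^*_{\rm IF}=O\big(B_Gk^{-3/2-2(s-1)}\big),\qquad\gamma^*\ge B_Gk^{-3/2-2(s-1)+\delta}.$$
*(Proof: Appendix B.6.)*

The network compares random fingerprints of $a_1a_2$ and $c$, as in Freivalds (1979), and computes the first fingerprint with Lemma 5.

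## 5 DISCUSSION

On $\mathbb Z_p$, a concave price reduces the number of irreps. On the groups studied here it also reduces how much of each irrep is computed, and the omitted terms appear as interference. Low correlation with character logits therefore does not show that a network ignores representations. The symplectic optimum has vanishing correlation with them, yet draws almost all of its average margin from two irreps.

**Limitations.** The converse in Theorem 8 is proved only for symplectic groups and $s\le3/2$. For even $n$ we identify the margin with $P_r$ but do not determine the exponent of $P_r$. The constant $\delta$ is tiny, although the gain $D^{s-1-o(1)}$ from sampling does not depend on it. All results are asymptotic and concern global optima, with no claim about gradient descent or the small groups used in experiments. They do not decide the conjecture of Anonymous (2027) for $\mathbb Z_p$.

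## APPENDIX

**Appendix organization.** Appendix A proves the bounds on tensor decompositions. Appendix B converts sketches into networks, proves the converse, and derives the remaining statements of Section 4.

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMAS 3 AND 4

For a matrix $X$, let $S_r(X)$ be the sum of the $r$th powers of its singular values. For $r\le1$, we have $S_r(X+Y)\le S_r(X)+S_r(Y)$ (McCarthy, 1967). Let $\hat T$ be $T$ viewed as a matrix, with rows indexed by the even slots and columns by the odd slots.

*Lemma 3.* Write $d=d_\rho$. If $f_\rho$ depends only on the offset, setting $a_2=\dots=a_\nu=e$ shows that $f_\rho=\operatorname{tr}(E\rho(a_1\cdots a_\nu))$ for some matrix $E$. The matrices $\rho(a)$ span all $d\times d$ matrices. Hence $T_\rho=d^{-\nu/2}\Delta^E$, where $\Delta^E$ is the tensor of the form $\operatorname{tr}(EA_1\cdots A_\nu)$, and $\tau_\rho=\operatorname{tr}E$.

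If $\nu$ is even, $\hat\Delta^E$ equals $E\otimes I_{d^n}$ after reordering. A term of size $\sigma$ becomes a rank-one matrix of norm $\sigma$, and $S_r(E)\ge|\operatorname{tr}E|^r$.

If $\nu$ is odd, $\hat\Delta^E\hat\Delta_d^{\top}=(\operatorname{tr}E)I_{d^n}$. Multiplying a term by $\hat\Delta_d^\top$ replaces $U_\nu\otimes U_1$ by $U_\nu U_1$. The result has rank at most one and norm at most $\sigma$.

In both cases the block costs at least $d^{n-\nu r/2}|\tau_\rho|^r$. Sum over $\rho$ using equation 3. □

*Lemma 4.* If $\nu$ is even, $\hat\Delta_d$ is a permutation matrix and $S_r(\hat T)\le\operatorname{cost}$.

If $\nu$ is odd, rotate the slots so that the low-rank slot is $\nu$, and move its second index to the row side of the flattening. Then $\hat\Delta_d$ is again a permutation matrix. Each term has rank at most $R$, so $S_r(\hat T)\le R\operatorname{cost}$.

In both cases Hölder's inequality gives
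$$|\langle T,\Delta_d\rangle|^{2-r}\le S_1(\hat T)^{2-r}\le S_r(\hat T)\,\|T\|^{2-2r}.\qquad\square$$

### A.2 PROOF OF LEMMA 5

We embed partial matrix products in an abelian group (Cohn et al., 2005; Bowen et al., 2009) and use spheres to exclude unwanted terms (Behrend, 1946).

It suffices to decompose one $\Delta_{d_0}$ at cost at most $d_0^\nu/2$. Costs multiply under Kronecker products and do not grow under restriction to submatrices, so the lemma follows with $\delta=1/\log_2d_0$.

*Step 1: indices.* Put $q=2^\nu$ and $\Omega=\{0,\dots,q-1\}^K$. A *box* $F$ is a list $(F_1,\dots,F_\nu)$ of subsets of $\Omega$. Let $\mathcal F$ be the set of all boxes and $M=4|\mathcal F|$. Index rows and columns by
$$V=\Omega\times\mathbb Z_M^{\mathcal F},\qquad d_0=|V|.$$
The terms of $\Delta_{d_0}$ correspond to tuples $(x_t)$ with $x_t=(a_t,z_t)\in V$. Call a term *exceptional* if $z_\nu(F)=z_1(F)$ for some $F$. There are at most $d_0^\nu/4$ exceptional terms, and we pay 1 for each.

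The *profile* of $(a_t)$ is the list of numbers $R_t=\|a_t\|^2$ and $S_t=\langle a_t,a_{t+1}\rangle$. There are at most $(Kq^2)^{2\nu}$ profiles, and we treat them separately.

*Step 2: labels.* Fix a profile. Call $F$ *active* if $F_1\times\dots\times F_\nu$ contains no tuple with this profile. Let $\beta_t(a,F)=1$ if $F$ is active and $a\in F_t$, and let it be $0$ otherwise. Take
$$H=\big((\mathbb Z_{2q}^K)^\nu/\text{diagonal}\big)\times(\mathbb Z_M^\nu)^{\mathcal F},\qquad|H|=2^{-K}d_0^\nu .$$
Define $\phi_t:V\to H$ as follows. The first component of $\phi_t(a,z)$ has $a$ in position $t$ and zero elsewhere. Its $F$-component is $z(F)\big(e_t-\beta_t(a,F)e_{t+1}\big)$.

Let $E_t$ consist of the pairs $((a,z),(a',z'))$ with
$$\|a\|^2=R_t,\qquad\|a'\|^2=R_{t+1},\qquad\langle a,a'\rangle=S_t.$$
For $t=\nu$, require also that $z(F)\ne z'(F)$ for every $F$.

*Step 3: no collisions.* Suppose $(x_t,x'_{t+1})\in E_t$ for all $t$, and $\sum_t\phi_t(x_t)=\sum_t\phi_t(x'_t)$. We claim that $x_t=x'_t$ for all $t$.

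The vectors $a'_t-a_t$ agree modulo $2q$ and have entries in $(-q,q)$. They therefore equal one integer vector $v$. From $\|a'_t\|=\|a_t\|$ we get $\langle a'_t,v\rangle=-\langle a_t,v\rangle=\|v\|^2/2$. Together with $\langle a_t,a'_{t+1}\rangle=S_t$, this gives
$$\langle a_t,a_{t+1}\rangle=\langle a'_t,a'_{t+1}\rangle=S_t+\|v\|^2/2 .$$

Assume $v\ne0$, and consider
$$F=\big(\{a_1\},\{a_2,a'_2\},\dots,\{a_{\nu-1},a'_{\nu-1}\},\{a'_\nu\}\big).$$
A tuple in this box with our profile must alternate between unprimed and primed entries. It begins unprimed and ends primed, which is impossible because $\nu$ is odd. So $F$ is active. Summing the $\nu$ coordinates of the $F$-component of the assumed equality gives $z_\nu(F)=z'_1(F)$. This contradicts $(x_\nu,x'_1)\in E_\nu$.

Thus $v=0$, and $(a_t)$ has our profile. For every $F$, some $\beta_t(a_t,F)$ is then zero. The differences $y_t=z'_t(F)-z_t(F)$ satisfy $y_{t+1}=\beta_t(a_t,F)y_t$ around the cycle, so they all vanish. This proves the claim.

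*Step 4: the decomposition.* For a character $\chi$ of $H$, put
$$U_t^\chi=\sum_{(x,x')\in E_t}\chi\big(\phi_t(x)-\phi_{t+1}(x')\big)\,e_{xx'} .$$
By orthogonality and Step 3, $|H|^{-1}\sum_\chi\bigotimes_tU_t^\chi$ is exactly the sum of the non-exceptional terms with our profile.

Each summand has size at most $d_0^\nu/|H|=2^K$. Its real part is a sum of at most $2^\nu$ real terms of no larger size. All profiles together cost at most
$$(Kq^2)^{2\nu}\,2^\nu\,2^{-K(1-r)}d_0^\nu,$$
which is below $d_0^\nu/4$ for large $K$. □

### A.3 PROOF OF PROPOSITION 6

For odd $n$, Lemma 4 matches the schoolbook sketch.

For even $n$, let $l=\lceil d^{(n-1)/\nu}\rceil$. The tensor $d^{n-1}l^{-\nu}\Delta_l$, padded with zeros, satisfies equation 4. Lemma 5 bounds its cost.

Now let $n=2$ and take a decomposition of a sketch $T$. Let $Q_t$ project onto the span of the slot-$t$ matrices of the $N$ largest terms, and put $Q=Q_1\otimes Q_2\otimes Q_3$. For orthonormal bases $(X_i)$, $(Y_j)$, $(Z_k)$ of the three spans,
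$$\|Q\Delta_d\|^2=\operatorname{tr}\Big[\Big(\sum_iX_i\otimes X_i\Big)\Big(\sum_jY_j\otimes Y_j\Big)\Big(\sum_kZ_k\otimes Z_k\Big)\Big]\le N^{3/2},$$
since each factor has norm at most $\sqrt N$ (cf. the quantum Finner inequality of Renou et al., 2019). As $Q$ fixes the $N$ largest terms,
$$d=\langle T,\Delta_d\rangle\le\sqrt d\,N^{3/4}+2\sum_{i>N}\sigma_i .$$
For $N=\lfloor(d/4)^{2/3}\rfloor$ the last sum is at least $d/4$. Equation 2 gives $\operatorname{cost}\ge(d/4)^rN^{1-r}=\Omega(d^{(2+r)/3})$. □

## B PROOFS FOR SECTION 4

In B.1 and B.2, $\pi$ is the real irreducible orthogonal representation whose complexification contains a chosen irrep of dimension $D$. Its dimension $d$ is $D$ or $2D$. By (F2), $\operatorname{tr}\pi(g)\le\kappa_0d$ for $g\ne e$.

### B.1 PROOF OF THEOREM 7

By Lemmas 1 and 3, an interference-free network of margin one costs at least $D^{n-\nu r/2}2^{-r}$.

For attainment, draw $J=O(\log|G|)$ independent uniform unit vectors $v_j$, and take
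$$f=J^{-1}\sum_jv_j^\top\pi(a_1)\cdots\pi(a_\nu)v_j .$$
This depends only on the offset. By Hoeffding's inequality and a union bound, some draw has margin at least $(1-\kappa_0)/2$.

Expanding the matrix products gives $Jd^n$ neurons of size $J^{-1}d^{-\nu/2}$, with cost $J^{1-r}d^{n-\nu r/2}$. Apply (F1) and equation 1. □

### B.2 FROM A SKETCH TO A NETWORK

Let $T=\sum_i\bigotimes_tU_{it}$ be an optimal decomposition of a sketch in dimension $D$. Draw independent standard Gaussian $d\times D$ matrices $g_1,\dots,g_\nu$, and consider the product network
$$Z=\frac1{dD^{n-1}}\Big\langle T,\bigotimes_tg_t^\top\pi(a_t)g_{t+1}\Big\rangle .$$

*Mean and variance.* The pairing is linear in each $g_t\otimes g_t$. Split each of these into its mean and its fluctuation. This gives orthogonal terms, indexed by the set $S$ of positions that take the mean.

Taking the mean at one position multiplies together two adjacent orthogonal matrices. It also contracts two indices of $T$, which raises the squared norm by a factor of at most $D$. The term with $S=[\nu]$ gives
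$$\mathbb EZ=\operatorname{tr}\pi(a_1\cdots a_\nu)/d .$$
A fluctuation has covariance at most twice the identity. So each other term of the pairing has second moment at most
$$2^\nu D^{|S|}\|T\|^2d^{\nu-|S|}\le2^\nu d^\nu D^{n-1}.$$
Hence $\operatorname{Var}Z=O(1)$ at every input and candidate.

*Margin.* Average $J$ independent copies of $Z$. At each point the average is a Gaussian polynomial of degree $2\nu$ with variance $O(1/J)$. It therefore deviates from its mean by more than $(1-\kappa_0)/4$ with probability at most $\exp(-\Omega(J^{1/(2\nu)}))$ (Janson, 1997, Thm. 6.7). For a suitable $J=O(\log^{2\nu}|G|)$, a union bound gives margin at least $(1-\kappa_0)/2$ with probability at least $3/4$.

*Cost.* The variable $\langle U_{it},g_t^\top\pi(a)g_{t+1}\rangle$ has second moment $d\|U_{it}\|^2$. Its $L^\nu$ and $L^2$ norms are comparable, since it is a Gaussian polynomial of degree two. By Hölder's inequality, neuron $i$ of $Z$ has expected size $O(D^{-(n-1)/2}\prod_t\|U_{it}\|)$.

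By the inequalities of Jensen and Markov, the averaged network has cost $O(JD^{-r(n-1)/2}P_r(D))$ with probability at least $3/4$. Together with (F1) and equation 1, this proves the first part of Theorem 8. □

For the schoolbook sketch, each weight has the form $x^\top\pi(a)y$, so its Fourier coefficients have rank at most two.

### B.3 MOMENTS OF THE WEIL IRREPS

**Lemma 12.** *Fix an integer $j\ge1$. There is $C_j$ such that, for all large $k$, every linear combination $u$ of the entries of a Weil irrep of $\mathrm{PSp}_{2k}(p)$ satisfies $\|u\|_{2j}\le C_j\|u\|_2$.*

*Proof.* Put $m=p^k$. The irrep is a summand of a unitary Weil representation $\omega$ of $\mathrm{Sp}_{2k}(p)$ on functions on $\mathbb F_p^k$. We use two standard properties (Howe, 1973; Gérardin, 1977):

- Up to unit scalars, the image of $\omega$ is generated by linear changes of variable, multiplications by quadratic phases, and the Fourier transform.
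- $|\operatorname{tr}\omega(g)|^2$ is the number of vectors of $\mathbb F_p^{2k}$ fixed by $g$.

We first describe the projection $\Pi=\mathbb E\,\omega^{\otimes j}\otimes\bar\omega^{\otimes j}$, following Nebe et al. (2006) and Gross et al. (2021). Its rank is the number of orbits on $j$-tuples of vectors. By Witt's theorem, an orbit is determined by the linear relations among the vectors and the alternating form on their span. So the rank is at most
$$\sum_{i=0}^j\binom ji_p\,p^{i(i-1)/2}=\prod_{i=0}^{j-1}(1+p^i),$$
where $\binom ji_p$ is the Gaussian binomial coefficient.

This product also counts the subspaces $L=L^\perp$ of $\mathbb F_p^{2j}$ for the form $\sum_{i\le j}x_iy_i-\sum_{i>j}x_iy_i$. Let $R_L$ be the indicator of the $k\times2j$ matrices whose rows all lie in $L$. It is fixed by all three kinds of generator: by the first because $L$ is linear, by the second because $L\subseteq L^\perp$, and by the third because $L=L^\perp$.

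The inner products are $\langle R_L,R_{L'}\rangle=m^{\dim(L\cap L')}$, so the Gram matrix is $m^j(I+O(1/m))$. For large $k$ the $R_L$ are therefore a basis of the range of $\Pi$, and
$$\Pi=\sum_{L,L'}c_{LL'}R_LR_{L'}^\top,\qquad|c_{LL'}|\le2m^{-j}.$$

Choose $j$ coordinates onto which $L$ projects bijectively. A vector of $L$ supported on these coordinates is orthogonal to all of $L$, so it is zero. Thus $L$ also projects bijectively onto the other $j$ coordinates. Cauchy–Schwarz across this split gives, for any functions $\varphi_i$ of the columns $x_i$,
$$\sum_xR_L(x)\prod_{i=1}^{2j}|\varphi_i(x_i)|\le\prod_{i=1}^{2j}\|\varphi_i\|_{\ell_2}.$$
For an $m\times m$ matrix $A$, apply this first in $y$ and then in $x$:
$$\sum_{x,y}R_L(x)R_{L'}(y)\prod_i|A_{x_iy_i}|\le\|A\|^{2j}.$$
It follows that $\mathbb E|\langle A,\omega(g)\rangle|^{2j}=O_j(m^{-j}\|A\|^{2j})$. Finally, $u=\langle A,\omega(\cdot)\rangle$ for some $A$ with $\|A\|^2=D\|u\|_2^2\le m\|u\|_2^2$. □

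### B.4 FROM A NETWORK TO A SKETCH

**Lemma 13.** *Let $G$ be symplectic and $h(\theta)\ge1$. For a constant $c_0>0$, one of the following holds, with $o(1)$ uniform in $\theta$:*

*(a) $\sum_i\sigma_i\ge c_0D^{n-1}$;*

*(b) some Weil irrep has $\operatorname{Re}\tau_\rho\ge1/8$ and $\|T_\rho\|\le D^{o(1)}\operatorname{Re}\tau_\rho$.*

*Proof.* Suppose (a) fails. By (F3) and Lemma 1, the irreps other than the Weil irreps contribute $O(c_0)$ to $\tau$. For small $c_0$ this is at most $1/4\le\tau/2$. So one Weil irrep has $\operatorname{Re}\tau_\rho\ge\tau/4\ge1/8$.

Applying Lemma 12 one slot at a time, with Minkowski's inequality, gives $\|f_\rho\|_{2j}\le C_j^\nu\|f_\rho\|_2$. Since $\|f_\rho\|_2^2=\mathbb E[f\overline{f_\rho}]$, Hölder's inequality yields
$$\|T_\rho\|=\|f_\rho\|_2\le C_j^\nu\|f\|_{2j/(2j-1)}\le C_j^\nu\|f\|_1^{1-1/j}\|f\|_2^{1/j}.$$
Here $\|f\|_1\le2\tau$, $2\tau\ge1$ and $\|f\|_2\le\sum_i\sigma_i\le D^{n-1}$. Thus $\|T_\rho\|\le2C_j^\nu D^{(n-1)/j}\tau$ for every fixed $j$ and all large $k$. □

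*Proof of the second part of Theorem 8.* We must show that margin one forces
$$\operatorname{cost}(\theta)\ge D^{-r(n-1)/2-o(1)}P_r(D).$$
In case (a), the hypothesis $r\ge2/3$ gives
$$\operatorname{cost}(\theta)\ge\Big(\sum_i\sigma_i\Big)^r=\Omega\big(D^{(n-1)(1-r/2)}\big). \tag{5}$$
This suffices because $P_r(D)\le D^{n-1}$.

In case (b), put $T=D^{(n-1)/2}T_\rho/\tau_\rho$. Then
$$\langle T,\Delta_D\rangle=D^{n-1},\quad\|T\|^2\le D^{n-1+o(1)},\quad\operatorname{cost}(T)\le8^rD^{r(n-1)/2}\operatorname{cost}(\theta). \tag{6}$$
Taking the real part multiplies the cost by at most $2^\nu$.

It remains to remove the factor $D^{o(1)}$ in the norm. Replace each slot-$t$ matrix $U$ by $O_t^\top UO_{t+1}$, with independent Haar orthogonal matrices $O_t$. This preserves the pairing with $\Delta_D$, the norm and the cost. The resulting tensor has mean $D^{-2}\Delta_D$, of squared norm $D^{n-3}$.

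The average of $J$ independent copies has expected squared norm at most $D^{n-3}+\|T\|^2/J$. For some $J=D^{o(1)}$, one such average is a sketch. Hence $P_r(D)\le D^{r(n-1)/2+o(1)}\operatorname{cost}(\theta)$. □

*Proof of Corollary 9.* The margin estimates follow from Theorem 8 and Proposition 6.

For even $n$, a maximum-margin network scaled to margin one has
$$\sum_i\sigma_i\le\operatorname{cost}^s\le D^{(n-1)(s-1/2)-\delta}\le D^{n-1-\delta}.$$
By Lemma 1 and (F3), this gives item 1. It also excludes case (a), so equation 6 and Theorem 8 give item 2. Applying Lemma 4 to $T$ gives item 3, after decreasing $\delta$.

Finally, suppose a network of margin one has rank at most $R$ throughout one slot. Then its cost is at least $R^{-1}D^{(n-1)(1-r/2)-o(1)}$. This follows from equation 5 in case (a), and from equation 6 and Lemma 4 in case (b). □

### B.5 PROOF OF THEOREM 10

Scale the network to margin one. Theorem 8, Proposition 6 and equation 2 give
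$$\sum_{i>D}\sigma_i\le D^{s-1/2-\delta}D^{1-s}=D^{1/2-\delta}.$$
By Lemma 1 these neurons contribute at most $D^{-\delta}$ to $\tau\ge1/2$. This is the first claim.

Let $Q_t$ project onto the span of the slot-$t$ weights of the $D$ largest neurons, and put $Q=Q_1\otimes Q_2\otimes Q_3$.

*The total energy.* Let $\iota=|G|\,\mathbf 1[a_1a_2a_3=e]$, so that $\tau=\mathbb E[f\iota]$. Then $\|Q\iota\|_2^2$ is the mean of $\prod_tQ_t(a_t,a'_t)$ over two independent correct triples, where $Q_t(\cdot,\cdot)$ is the kernel of $Q_t$.

This mean is the average margin of a single neuron on $G\times G$, of size at most $D^{3/2}$. Its third weight is centred in both variables, so it involves only irreps of dimension at least $D^2$. Lemma 1 gives $\|Q\iota\|_2^2\le D^{1/2}$.

Since $Q$ fixes the $D$ largest neurons and does not enlarge the others,
$$\tfrac12\le\tau\le D^{1/4}\|f\|_2+2D^{-\delta}.$$
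Thus $\|f\|_2\ge D^{-1/4}/4$ for large $D$.

*The clean energy.* Assume $\eta\ne0$, and view $\eta/\|\eta\|_2$ as the kernel of an operator from functions of $a_2$ to functions of $(a_1,a_3)$. This operator annihilates constants and intertwines the actions of $G\times G$ by left and right translation of $a_2$. Each non-zero singular value therefore has multiplicity at least $D^2$, and the operator norm is at most $1/D$.

Pair the kernel separately with $Q_2f$ and $(I-Q_2)f$. This gives
$$\|\eta\|_2\le D^{-1/2}\|f\|_2+D^{-1}\sum_{i>D}\sigma_i\le\big(D^{-1/2}+4D^{-1/4-\delta}\big)\|f\|_2,$$
which is at most $D^{-1/4}\|f\|_2$ for large $D$. □

### B.6 PROOF OF THEOREM 11

*Interference-free networks.* For a 3-cycle $g$, put $\kappa_\rho=1-\operatorname{tr}\rho(g)/d_\rho\in[0,2]$. Averaging the margin over offsets that are 3-cycles gives $h\le\sum_\rho\kappa_\rho\tau_\rho$. One-dimensional irreps have $\kappa_\rho=0$.

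For large $k$, every other irrep of dimension below $k(k-1)(k-5)/6$ is, up to a sign twist, one of $(k-1,1)$, $(k-2,2)$ and $(k-2,1,1)$ (Rasala, 1977). The first has $\kappa_\rho=3/(k-1)$. The other two have dimension $\Theta(k^2)$ and occur in the action on ordered pairs. A 3-cycle moves at most $6k$ such pairs, so $d_\rho\kappa_\rho\le6k$ for them.

Hence $\kappa_\rho=O(k^{-3/2}\sqrt{d_\rho})$ for every $\rho$. Margin one therefore forces $\sum_{d_\rho>1}\sqrt{d_\rho}\,|\tau_\rho|=\Omega(k^{3/2})$. By Lemma 3,
$$\operatorname{cost}\ge\sum_{d_\rho>1}d_\rho^{2-2r}\big(\sqrt{d_\rho}\,|\tau_\rho|\big)^r=\Omega\big(k^{2-2r+3r/2}\big).$$

*A fingerprint.* Let $\Gamma(c)$ be the permutation matrix of $c$ with $1/k$ subtracted from every entry. Then $\Gamma(a)\Gamma(c)=\Gamma(ac)$ and $\mathbb E\langle A,\Gamma(c)\rangle^2\le\|A\|^2/(k-1)$.

Take $l=\lceil C\sqrt{k\log k}\rceil$ with $C$ large. Draw $k\times l$ matrices $X,Y$ with independent $N(0,1/l)$ entries, and put $\Phi(c)=X^\top\Gamma(c)Y$. With high probability both matrices have operator norm at most $3\sqrt{k/l}$. We claim that, also with high probability,
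$$\|\Phi(c)-\Phi(c')\|^2\ge c_1\quad\text{for all }c\ne c',$$
for an absolute $c_1>0$.

Suppose $c$ and $c'$ disagree at $j$ points. There are at most $k^{3j}$ possible differences $A=\Gamma(c)-\Gamma(c')$. Each has squared norm $2j$, rank at most $j$ and operator norm at most 2. So at least $j/3$ of its singular values are at least 1.

Put $j'=\lceil\min(j,l)/3\rceil$, and let $W$ be a standard Gaussian $j'\times l$ matrix. Rotation invariance and integration over $X$ give
$$\mathbb E\exp\big(-\tfrac l2\|X^\top AY\|^2\big)\le\mathbb E\det(I+WW^\top/l)^{-l/2}.$$
The determinant is the Gram determinant of the rows of $[\,I\;\;W/\sqrt l\,]$. By Gram–Schmidt it is at least $\prod_{i\le j'}(1+\xi_i/l)$, where the $\xi_i$ are independent chi-squared variables with $l-i+1\ge l/2$ degrees of freedom. For large $l$,
$$\mathbb E(1+\xi_i/l)^{-l/2}\le\Pr[\xi_i<l/4]+(5/4)^{-l/2}\le e^{-c_1l}.$$
Markov's inequality now gives $\Pr[\|X^\top AY\|^2\le c_1]\le e^{-c_1lj'/2}\le k^{-4j}$ when $C$ is large. A union bound proves the claim.

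*The network.* The logits
$$\langle\Phi(a_1a_2),\Phi(c)\rangle-\tfrac12\|\Phi(c)\|^2$$
have margin at least $c_1/2$. The second term is one neuron of size $O(k^2/l)=O(k^{3/2})$.

The first term is the trace of the product of $X^\top\Gamma(a_1)$, $\Gamma(a_2)Y$ and $\Phi(c)^\top$. Split it into $\lceil k/l\rceil$ products of $l\times l$ matrices and apply Lemma 5 to each. Substituting these three matrix-valued functions multiplies every size by $O((k/l)^2k^{-3/2})$. The total cost is
$$O\Big(\frac kl\,l^{3-\delta}\big(k^{1/2}l^{-2}\big)^r+k^{3r/2}\Big)=O\Big(k^{3r/2}\big((kl^2)^{1-r}l^{-\delta}+1\big)\Big).$$
After decreasing $\delta$, this is at most $k^{2-2r+3r/2-\delta}$ for large $k$. Equation 1 converts the two cost bounds into the stated margin bounds. □
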